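# A Short Proof of the Subspace Bound for Multitask Spectral Learning of Weighted Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Rabusseau, Balle and Pineau that quantifies the benefit of learning several weighted automata jointly. Its original proof invokes an asymmetric perturbation theorem and a concentration inequality on the sphere. We give a self-contained proof that consists of two norm inequalities, one scalar estimate and an application of Jensen's inequality. The hypotheses are unchanged and one constant improves. We then show that a small change to the argument removes the second-order term from the bound, at the price of a larger leading constant.

## 1 Introduction

Spectral algorithms learn a function on strings by estimating the left singular subspace of its Hankel matrix. When several functions share this subspace, their Hankel matrices can be placed side by side, and the wider matrix should reveal the subspace more accurately. The classical bound of Wedin [9] does not capture this effect, because it controls the left and right subspaces by the same quantity.

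Rabusseau, Balle and Pineau [8] support this multitask approach with two theorems. The first (their Theorem 3) extends a classical result: the rank of the concatenated Hankel matrix is the size of the smallest automaton computing all the tasks. The second (their Theorem 5) is the quantitative guarantee: the first-order error of the estimated subspace decreases with the width of the matrix. We take the second as the main theorem, and it is the one we simplify (Theorem 2). We also give a few-line proof of the first (Theorem 1), but that is the textbook argument in matrix form, and we do not claim to improve on the textbook.

Our proof uses the fact that the signal has rank exactly $R$, so that it disappears when the singular vector equations are projected away from its row and column spaces. It then remains to divide by the $R$th singular value of the noisy matrix. Here we observe that noise *inside* the row space of the signal is what can lower this singular value, while noise *outside* it is what produces the second-order error. The two parts share one Frobenius norm, and this gives the required constant in one line.

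**Related work.** The proof in [8] rests on Theorem 1 of Cai and Zhang [2] and on a spherical tail bound of the kind proved in [4]. The closest simplification we know is due to Lyu and Wang [6]. They derive one-sided bounds from exact formulas involving Hadamard products, and separate the orders of the error by solving a coupled linear system as a series (their Theorem 3.7, specialized to exact rank in Corollary 3.9). Our argument needs no such system or series, and no estimate of the $(R+1)$th singular value.

Projecting the singular vector equations is an old idea, going back at least to Wedin [9]. Our splitting of the first equation appears in [6] and in Cape, Tang and Priebe [3, Section 3]. The comparison of a spherical vector with a Gaussian one is also a standard device. Our contribution is to reduce the whole theorem to these steps, together with the scalar estimate that makes them sufficient. The rank theorem is due to Fliess [5] in the scalar case, with a textbook proof in [1]. Its vector-valued form is known in realization theory [7, Theorems 8 and 9].

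## 2 Preliminaries

We write $\Sigma^*$ for the strings over a finite alphabet $\Sigma$, $\lambda$ for the empty string, and $\mathfrak s_i(\mathbf X)$ for the $i$th largest singular value of a matrix $\mathbf X$. Logarithms are natural.

**Vector-valued weighted automata.** A *vv-WFA* with $n$ states and $m$ outputs consists of $\boldsymbol\alpha\in\mathbb R^n$, matrices $\mathbf A^\sigma\in\mathbb R^{n\times n}$ for $\sigma\in\Sigma$, and $\boldsymbol\Omega\in\mathbb R^{n\times m}$. It maps $x=x_1\cdots x_\ell$ to the row vector $\boldsymbol\alpha^\top\mathbf A^x\boldsymbol\Omega$, where $\mathbf A^x=\mathbf A^{x_1}\cdots\mathbf A^{x_\ell}$. The *rank* of $\vec f:\Sigma^*\to\mathbb R^m$ is the least number of states of a vv-WFA computing it, or $\infty$ if there is none.

**Hankel matrix.** The flattened Hankel tensor $\boldsymbol{\mathcal H}_{(1)}$ of $\vec f$ is the matrix with entry $\vec f(uv)_i$ in row $u\in\Sigma^*$ and column $(i,v)\in\{1,\dots,m\}\times\Sigma^*$.

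**Projections and norms.** All projections are orthogonal, and $\mathbf P_\perp=\mathbf I-\mathbf P$. We use that the Frobenius norm is submultiplicative, and that it does not increase under multiplication by a projection or by a matrix with orthonormal columns. If $\mathbf P$ is a projection of rank $R$ and $\hat{\mathbf P}=\hat{\mathbf U}\hat{\mathbf U}^\top$, where $\hat{\mathbf U}$ has $R$ orthonormal columns, then

$$\|\mathbf P-\hat{\mathbf P}\|_F^2=2R-2\|\mathbf P\hat{\mathbf U}\|_F^2=2\|\mathbf P_\perp\hat{\mathbf U}\|_F^2.\tag{1}$$

## 3 Vector-Valued WFAs and Low-Rank Matrices

The following result turns multitask learning into the estimation of a low-rank matrix. All proofs are given in the supplementary material below.

**Theorem 1** ([8, Theorem 3]). *Every $\vec f:\Sigma^*\to\mathbb R^m$ satisfies $\operatorname{rank}(\vec f)=\operatorname{rank}(\boldsymbol{\mathcal H}_{(1)})$.*

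A learner observes a noisy finite block of $\boldsymbol{\mathcal H}_{(1)}$, indexed by a set of prefixes $\mathcal P$ and a set of suffixes $\mathcal S$. This block has $d_1=|\mathcal P|$ rows and $d_2=m|\mathcal S|$ columns. Adding tasks that share the same states therefore increases $d_2$ and leaves the rank unchanged.

## 4 Theoretical Analysis

**Noise model.** Fix $\mathbf M\in\mathbb R^{d_1\times d_2}$ of rank $R\ge1$ and put $\alpha=\mathfrak s_R(\mathbf M)$. We observe $\hat{\mathbf M}=\mathbf M+\mathbf E$, where

- $\mathbf E/\|\mathbf E\|_F$ is uniform on the unit sphere of $\mathbb R^{d_1\times d_2}$, and
- $\|\mathbf E\|_F\le\alpha/2$.

These are the hypotheses of [8]. In particular, the norm of $\mathbf E$ may depend on its direction. We denote by $\mathbf P$ the projection onto the column space of $\mathbf M$, and by $\hat{\mathbf P}$ the projection onto the span of $R$ leading left singular vectors of $\hat{\mathbf M}$.

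**Theorem 2.** *In this model, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\mathbf P-\hat{\mathbf P}\|_F\le4\sqrt{\frac{(d_1-R)R+2\log(1/\delta)}{d_1d_2}}\;\frac{\|\mathbf E\|_F}{\alpha}+2\sqrt2\,\frac{\|\mathbf E\|_F^2}{\alpha^2}.$$

Theorem 5 of [8] is this statement with $4$ in place of $2\sqrt2$ (the case $\delta\ge1$ is vacuous).

The direct proof also avoids an inaccuracy in the original one, which passes through the deterministic inequality

$$\|\mathbf P-\hat{\mathbf P}\|_F\le\frac{2\sqrt2}{\alpha}\left(\|\mathbf P_\perp\mathbf E\mathbf Q\|_F+\frac{\|\mathbf P_\perp\mathbf E\mathbf Q_\perp\|_F\,\|\mathbf P\mathbf E\mathbf Q_\perp\|_F}{\alpha}\right),$$

where $\mathbf Q$ projects onto the row space of $\mathbf M$. This inequality can fail when $\|\mathbf E\|_F$ is close to $\alpha/2$. Take

$$\mathbf M=\begin{pmatrix}20&0\\0&0\end{pmatrix},\qquad\mathbf E=\begin{pmatrix}-7&0\\1&7\end{pmatrix},\qquad\hat{\mathbf M}\hat{\mathbf M}^\top=\begin{pmatrix}169&13\\13&50\end{pmatrix},$$

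so that $\|\mathbf E\|_F^2=99<\alpha^2/4$. The leading left singular vector turns by an angle $\theta$ with $\tan2\theta=26/119$. The squared left side is $1-\cos2\theta>0.023$, whereas the squared right side is $0.02$. Theorem 2 shows that the final statement of [8] is nevertheless correct.

**Many tasks.** The quadratic term in Theorem 2 has no factor that decays with $d_2$, which suggests that additional tasks eventually stop helping. Enlarging one projection in the proof shows that this term can be dropped.

**Theorem 3.** *In the same model, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\mathbf P-\hat{\mathbf P}\|_F\le8\sqrt2\,\sqrt{\frac{(d_1-R)R+\log(1/\delta)}{d_1d_2}}\;\frac{\|\mathbf E\|_F}{\alpha}.$$

For fixed $\mathcal P$, $\mathcal S$, $R$ and $\delta$, the error is thus $\mathcal O(m^{-1/2})$ for as long as the noise model applies. For i.i.d. sub-Gaussian noise, a rate of this form in expectation follows from [2, Theorem 3]. The conditioning step in our proof is one we recall from the analysis of that result.

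## 5 Conclusion

The subspace guarantee for multitask spectral learning follows, with a slightly better constant, from the defining equations of the SVD and one Gaussian integral. The same argument shows that under isotropic noise the error keeps decreasing as tasks are added. Isotropy is used only to bound the single quantity $\|\mathbf P_\perp\mathbf E\mathbf Q\|_F$. Estimating this quantity for empirical Hankel matrices, whose noise is not isotropic, would be a natural next step.

# Supplementary Material

## 1 Proofs

### 1.1 Proof of Theorem 1

*Proof.* If a vv-WFA with $n$ states computes $\vec f$, then $\vec f(uv)=(\boldsymbol\alpha^\top\mathbf A^u)(\mathbf A^v\boldsymbol\Omega)$, so $\boldsymbol{\mathcal H}_{(1)}$ has rank at most $n$.

Conversely, suppose that the rows indexed by $e_1,\dots,e_n$ span all rows of $\boldsymbol{\mathcal H}_{(1)}$. Let $\mathbf S(v)\in\mathbb R^{n\times m}$ have rows $\vec f(e_iv)$. Expanding the rows indexed by $\lambda$ and by $e_i\sigma$ in this spanning family gives coefficients $\boldsymbol\alpha$ and $\mathbf A^\sigma$ such that

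$$\vec f(v)=\boldsymbol\alpha^\top\mathbf S(v)\quad\text{and}\quad\mathbf S(\sigma v)=\mathbf A^\sigma\mathbf S(v)\qquad\text{for all }v\in\Sigma^*.$$

Removing letters one at a time yields $\vec f(x)=\boldsymbol\alpha^\top\mathbf A^x\mathbf S(\lambda)$, so $\vec f$ has rank at most $n$. $\square$

### 1.2 Proof of Theorem 2

*Proof.* Let $\mathbf Q$ project onto the row space of $\mathbf M$, and put

$$a=\|\mathbf E\mathbf Q\|_F,\quad b=\|\mathbf E\mathbf Q_\perp\|_F,\quad c=\|\mathbf P_\perp\mathbf E\mathbf Q\|_F,\quad\varepsilon=\|\mathbf E\|_F,\quad s=\mathfrak s_R(\hat{\mathbf M}).$$

Note that $a^2+b^2=\varepsilon^2\le\alpha^2/4$.

**The singular value.** Every unit vector $\mathbf v$ in the $R$-dimensional row space of $\mathbf M$ satisfies $\|\hat{\mathbf M}\mathbf v\|\ge\|\mathbf M\mathbf v\|-\|\mathbf E\mathbf Q\mathbf v\|\ge\alpha-a$. By the max-min characterization of singular values, $s\ge\alpha-a\ge\alpha/2\ge b$. Hence $\alpha b\le(s+a)b\le s(b+a)\le\sqrt2\,s\varepsilon$, and we have

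$$\frac1s\le\frac2\alpha,\qquad\frac{b^2}{s^2}\le\frac{2\varepsilon^2}{\alpha^2}.\tag{2}$$

**The singular vectors.** Let $\hat{\mathbf U}\hat{\mathbf D}\hat{\mathbf V}^\top$ be the rank $R$ truncated SVD of $\hat{\mathbf M}$. Then $\hat{\mathbf U}\hat{\mathbf D}=\hat{\mathbf M}\hat{\mathbf V}$ and $\hat{\mathbf V}\hat{\mathbf D}=\hat{\mathbf M}^\top\hat{\mathbf U}$, and the diagonal entries of $\hat{\mathbf D}$ are at least $s$. Since $\mathbf P_\perp\mathbf M=\mathbf 0$ and $\mathbf M\mathbf Q_\perp=\mathbf 0$,

$$s\|\mathbf P_\perp\hat{\mathbf U}\|_F\le\|\mathbf P_\perp\hat{\mathbf U}\hat{\mathbf D}\|_F=\|\mathbf P_\perp\mathbf E(\mathbf Q+\mathbf Q_\perp)\hat{\mathbf V}\|_F\le c+b\,\|\mathbf Q_\perp\hat{\mathbf V}\|_F,\tag{3}$$

$$s\|\mathbf Q_\perp\hat{\mathbf V}\|_F\le\|\mathbf Q_\perp\hat{\mathbf V}\hat{\mathbf D}\|_F=\|\mathbf Q_\perp\mathbf E^\top\hat{\mathbf U}\|_F\le b.\tag{4}$$

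Substituting (4) into (3), and using (1) and (2), we obtain

$$\|\mathbf P-\hat{\mathbf P}\|_F\le\sqrt2\left(\frac cs+\frac{b^2}{s^2}\right)\le2\sqrt2\left(\frac c\alpha+\frac{\varepsilon^2}{\alpha^2}\right).\tag{5}$$

**The noise.** Put $N=d_1d_2$, $k=(d_1-R)R$ and $\varphi(\mathbf Z)=\|\mathbf P_\perp\mathbf Z\mathbf Q\|_F$. Let $\mathbf G\in\mathbb R^{d_1\times d_2}$ have independent standard normal entries, and write $\mathbf G=\rho\boldsymbol\Theta$ with $\rho=\|\mathbf G\|_F$. Then $\boldsymbol\Theta$ is uniform on the sphere and independent of $\rho$, and $\mathbb E\rho^2=N$.

The map $\mathbf Z\mapsto\mathbf P_\perp\mathbf Z\mathbf Q$ is a projection of rank $k$, so $\varphi(\mathbf G)^2$ is a sum of $k$ independent squared standard normals. Each such square $g^2$ satisfies $\mathbb Ee^{g^2/4}=\sqrt2$. Jensen's inequality in $\rho^2$, with $\boldsymbol\Theta$ fixed, now gives

$$\mathbb E\,e^{N\varphi(\boldsymbol\Theta)^2/4}\le\mathbb E\,e^{\rho^2\varphi(\boldsymbol\Theta)^2/4}=\mathbb E\,e^{\varphi(\mathbf G)^2/4}=2^{k/2}\le e^{k/2}.\tag{6}$$

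The ratio $c/\varepsilon=\varphi(\mathbf E/\varepsilon)$ has the same law as $\varphi(\boldsymbol\Theta)$. By Markov's inequality, with probability at least $1-\delta$,

$$c\le\varepsilon\sqrt{\frac{2k+4\log(1/\delta)}{N}}.\tag{7}$$

Inserting (7) into (5) proves the theorem. $\square$

### 1.3 Proof of Theorem 3

*Proof.* For $\mathbf Z\in\mathbb R^{d_1\times d_2}$, let $\mathbf Q(\mathbf Z)$ project onto the sum of the row spaces of $\mathbf M$ and $\mathbf P\mathbf Z$. Its rank is at most $2R$. The derivation of (2)–(4) is deterministic and uses only that the range of $\mathbf Q$ contains the row space of $\mathbf M$. We may therefore repeat it with $\mathbf Q=\mathbf Q(\mathbf E)$, redefining $a,b,c$ accordingly.

Now $\mathbf P\mathbf E\mathbf Q_\perp=\mathbf 0$, so $\mathbf Q_\perp\mathbf E^\top\hat{\mathbf U}=\mathbf Q_\perp\mathbf E^\top\mathbf P_\perp\hat{\mathbf U}$. With $x=\|\mathbf P_\perp\hat{\mathbf U}\|_F$, the right side of (4) improves to $bx$, and (3) becomes $x\le c/s+(b^2/s^2)x$. By (2) we have $b^2/s^2\le1/2$, hence $x\le2c/s\le4c/\alpha$. By (1),

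$$\|\mathbf P-\hat{\mathbf P}\|_F\le4\sqrt2\,c/\alpha.\tag{8}$$

To bound $c$, put $\varphi(\mathbf Z)=\|\mathbf P_\perp\mathbf Z\,\mathbf Q(\mathbf Z)\|_F$, which still satisfies $\varphi(t\mathbf Z)=t\varphi(\mathbf Z)$ for $t>0$. The Gaussian matrices $\mathbf P\mathbf G$ and $\mathbf P_\perp\mathbf G$ are independent, and $\mathbf Q(\mathbf G)$ depends only on the first. Conditionally on $\mathbf P\mathbf G$, the variable $\varphi(\mathbf G)^2$ is therefore a sum of at most $2k$ independent squared standard normals, so $\mathbb E\,e^{\varphi(\mathbf G)^2/4}\le2^k$.

The Jensen and Markov steps then give (7) with $2k$ in place of $k$. That is, $c\le2\varepsilon\sqrt{(k+\log(1/\delta))/N}$ with probability at least $1-\delta$. Inserting this into (8) proves the theorem. $\square$
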